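# Minimum route duration with multiple time windows in $O(n+m\sqrt{\log\log n})$ expected time on the word RAM

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multiple time windows; Route duration constraints; Exact algorithms; Word RAM; Lower bounds

## Abstract

We consider the problem of scheduling a fixed route of $n$ customers with minimum duration, when each customer has an ordered list of disjoint time windows and there are $n+m$ windows in total. Tricoire, Romauch, Doerner and Hartl solved it in $O((1+m)n)$ time, and later techniques for composing arrival time functions give $O((n+m)\log n)$. For integer data on the word RAM, we give a randomized algorithm that always returns an optimal schedule and takes $O(n+m\sqrt{\log\log n})$ expected time. A deterministic variant takes $O(n+m\log\log n)$ time. For real data, we show that deterministic algebraic computation trees need $\Omega(n\log n)$ steps to check a duration limit, even with at most two windows per customer.

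## 1. Introduction

This paper deals with the timing of a route whose customers can each be visited in several time slots. A sales representative, for instance, may find a shop open in the morning and again in the afternoon, and must also respect a limit on daily working time. Even when the order of the visits is fixed, a starting time and one window per customer have to be chosen. The route is feasible exactly when its minimum duration is within the limit, and routing heuristics perform this check many times.

Let $n$ be the number of customers, $n+m$ the number of windows, and $\nu\le\min\{n,m\}$ the number of customers with more than one window. The windows of each customer are disjoint and given in order. We make three contributions:

- For integer data on the word RAM, we find a schedule of minimum duration in $O(n+m\sqrt{\log\log\nu})$ expected time (Theorem A.10). The answer is always exact, and the expectation is over the random choices of the algorithm only. This is our main result.
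- We give deterministic bounds of $O(n+m\log\log\nu)$ in the same model and $O(n+m\log\nu)$ for real data.
- We prove a lower bound of $\Omega(m\log\nu)$ for deterministic algebraic computation trees, for every sufficiently large $\nu$ and every positive multiple $m$ of $\nu$ (Theorem B.1).

The single window case was solved in linear time by Savelsbergh [15]. Tricoire et al. [16] met the multiple window case as a subproblem of multi-period orienteering, and their Theorem A.1 gives the bound $O((1+m)n)$. Further procedures, designed for use within local search, are due to Belhaiza et al. [2], Hoogeboom et al. [9], and Larsen and Pacino [10].

To our knowledge, the best previous bound comes from time-dependent routing. Visser and Spliet [18] compose arrival time functions along a balanced tree. Blauth et al. [4, Corollary 3] state that $k$ continuous such functions with $b$ breakpoints in total can be composed in $O(b\log k)$ time. Multiple windows cause jumps, and composition with jumps is treated by Rascoussier et al. [14]. This approach gives $O((n+m)\log n)$ for our problem, and we regard that bound as known. A near-linear bound also follows from the work of Aubian et al. [1] on fastest paths in undirected interval temporal graphs with zero delays.

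Our algorithm uses known tools: integer sorting [7,8], dynamic fusion trees [13], vertical decompositions of random samples [5], and trie techniques for searching [11,12,17]. Mortensen et al. [12] showed how to exploit the fact that finding some element of an interval can be cheaper than finding a predecessor. Their structure, like that of van Emde Boas [17], still spends $O(\log\log N)$ time per update in a universe of size $N$. The new part of our algorithm is a hierarchy that brings the cost of both searching and updating below this bound for the operations needed here.

Section 2 states the model. Section 3 outlines the algorithm, and Section 4 compares the bounds. Complete proofs are given in Appendices A and B.

## 2. Model formulation

The route visits customers $1,\dots,n$ in this order. As in [16], travel times are included in the service times $s_i\ge0$. Customer $i$ has $K_i\ge1$ disjoint windows $[a_i^k,b_i^k]$, listed in increasing order, and $m=\sum_i(K_i-1)$. With $\alpha_i$ the departure time from customer $i$, the problem is

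$$\min\ \alpha_n-\alpha_1+s_1 \tag{1}$$

subject to

$$\alpha_i\in\bigcup_k\,[a_i^k+s_i,\ b_i^k]\qquad(1\le i\le n), \tag{2}$$

$$\alpha_i+s_{i+1}\le\alpha_{i+1}\qquad(1\le i<n). \tag{3}$$

Constraints (2) place each service inside one window, and constraints (3) keep the services in order. Windows shorter than the service time are deleted. If a customer loses all its windows, there is no schedule.

Put $\bar s_i=s_1+\dots+s_i$ and $x_i=\alpha_i-\bar s_i$. Let $S_i$ be the set in (2) shifted by $-\bar s_i$. The duration equals $\bar s_n+x_n-x_1$, so it remains to minimize the waiting time:

$$\min\{x_n-x_1:\ x_1\le\dots\le x_n,\ x_i\in S_i\}. \tag{4}$$

We call a feasible vector of (4) a *schedule*. A *gap* of customer $i$ is the open interval between two consecutive components of $S_i$.

For integer data we use the standard word RAM. Words have $w\ge\log_2(n+m+2)$ bits, and each input number fits in a word. Arithmetic (including multiplication), shifts, bitwise operations, memory access and drawing a random word take constant time. As usual, constants that depend only on $w$ are available. All numbers we compute fit in $O(1)$ words. In asymptotic bounds, $\log x$ means $\max\{1,\log_2x\}$.

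## 3. Route feasibility check

This section gives an overview of the algorithm. A vehicle that arrives during a gap waits until the gap ends, which suggests the following abstraction.

**Definition 3.1** (*push problem*). For $l<r$, the *push* $(l,r)$ sends every point of the open interval $(l,r)$ to $r$ and fixes all other points. An instance of the *push problem* consists of pushes $(l_1,r_1),\dots,(l_q,r_q)$ and a list of start points. The task is to find the position of each start point after the pushes have been applied in order. The *size* of the instance is $2q$ plus the number of start points.

Algorithm 1 reduces (4) to push problems of size $O(\nu^2)$ each and $O(m)$ in total.

**Algorithm 1.** Minimum route duration.

1. Compute the earliest schedule $(e_i)$ and the latest schedule $(z_i)$, or report that no schedule exists.
2. Let $C$ consist of $z_1$ and all left ends of gaps that are at most $z_1$.
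3. For every $x\in C$, compute its image $G(x)$ under the pushes given by the gaps, taken in route order. To do so, cut the time axis into slabs and solve one push problem per slab.
4. Choose $x\in C$ minimizing $\max\{G(x),e_n\}-x$. Return the earliest schedule with $x_1\ge x$.

As a small example, take

$$S_1=[0,2]\cup[5,8],\quad S_2=[3,4]\cup[6,7]\cup[11,12],\quad S_3=[4,5]\cup[8,9]\cup[12,14].$$

1. The earliest schedule is $(0,3,4)$ and the latest is $(8,12,14)$.
2. The candidates are $2,4,5,7,8$.
3. The pushes $(2,5),(4,6),(7,11),(5,8),(9,12)$ send them to $2,8,8,8,12$.
4. The values to compare are $2,4,3,1,4$. The schedule $(7,7,8)$ is optimal, with waiting time 1.

The main difficulty is to solve a push problem of size $N$ without a full predecessor search for each push. We use levels $0,\dots,J$, with $J=O(\sqrt{\log\log N})$. Each level divides the axis into *strips* that hold few of the moving points. On later levels the strips are wider and are replaced more often. Every moving point is stored in its strip on every level.

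A push that contains a strip boundary can be located on that level in constant amortized time, since any boundary inside it serves as an entry point. On the first level where it contains no boundary, we perform one search, which costs $O(J)$ given its location on the previous level. On all later levels the push lies inside a single strip, so any point that it moves already knows that strip. Each push therefore costs $O(J)$ in total, in the expected amortized sense.

## 4. Comparison with existing algorithms

Table 1 lists the bounds. Its last column covers the application in [16], where a customer has at most two windows per day.

**Table 1.** Complexity of the minimum route duration problem.

| Method | Setting | General bound | At most two windows |
|---|---|---|---|
| Tricoire et al. [16] | real, deterministic | $O((1+m)n)$ | $O(n^2)$ |
| Balanced composition [4,14,18] | real, deterministic | $O((n+m)\log n)$ | $O(n\log n)$ |
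| Theorem A.10(c) | real, deterministic | $O(n+m\log\nu)$ | $O(n\log n)$ |
| Theorem B.1 | algebraic computation trees | $\Omega(m\log\nu)$ | $\Omega(n\log n)$ |
| Theorem A.10(b) | word RAM, deterministic | $O(n+m\log\log\nu)$ | $O(n\log\log n)$ |
| **Theorem A.10(a)** | word RAM, expected | $O(n+m\sqrt{\log\log\nu})$ | $O(n\sqrt{\log\log n})$ |

Part (c) is a small refinement of the known bound. Part (b) follows from our reductions and standard data structures. Part (a) requires the new hierarchy.

## 5. Conclusion

For integer data on the word RAM, the expected cost of each additional time window can be reduced from $O(\log n)$ to $O(\sqrt{\log\log n})$. This equals the cost per key of Han–Thorup sorting [8]. For deterministic algebraic computation trees, the logarithmic factor is unavoidable. The results are asymptotic, and we make no claim about running times on the short routes common in practice. We leave open whether $O(n+m)$ time is possible on the word RAM.

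## Appendix A. Details on the algorithm

We use three published results on the word RAM.

- **(T1)** $N$ integers of $O(w)$ bits can be sorted in $O(N\sqrt{\log\log N})$ expected time [8], and in $O(N\log\log N)$ deterministic time [7].
- **(T2)** A set of $k$ word-size integers can be maintained under insertion, deletion and predecessor search in $O(1+\log k/\log w)$ time per operation [13].
- **(T3)** For subsets of $\{1,\dots,N\}$, the same operations take $O(\log\log N)$ time after $O(N)$ initialization [17].

### A.1. Preprocessing steps

Let $f_i(x)=\min\{y\in S_i:y\ge x\}$. Put $e_1=\min S_1$ and $e_i=f_i(e_{i-1})$. If one of these values does not exist, there is no schedule. Otherwise put $z_n=\max S_n$ and $z_i=\max\{y\in S_i:y\le z_{i+1}\}$. Both vectors are schedules, both are found in $O(n+m)$ time, and every schedule satisfies $e_i\le x_i\le z_i$.

For $x\le z_1$, the *greedy schedule from $x$* is given by $x_1=f_1(x)$ and $x_i=f_i(x_{i-1})$. By induction it exists and is the componentwise earliest schedule with $x_1\ge x$.

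Let $g_i(x)=r$ if $x$ lies in a gap $(l,r)$ of customer $i$, and $g_i(x)=x$ otherwise. This map is nondecreasing, and it is the composition of the pushes given by the gaps of $i$. Put $G=g_n\circ\dots\circ g_1$.

**Lemma A.1.** *The optimal value of (4) is $\min_{x\in C}(\max\{G(x),e_n\}-x)$, and the greedy schedule from a minimizer is optimal.*

**Proof.** For $y\le\max S_i$ we have $f_i(y)=\max\{g_i(y),\min S_i\}$. Nondecreasing maps commute with maxima. By induction, the greedy schedule from $x\le z_1$ therefore satisfies
$$x_i=\max\{g_i\circ\dots\circ g_1(x),\ e_i\}.$$
It ends at $\max\{G(x),e_n\}$, and its waiting time is at most $\max\{G(x),e_n\}-x$.

Conversely, by compactness there is an optimal schedule with largest $x_1$. Let $k$ be maximal with $x_1=\dots=x_k$. Some $x_i$ with $i\le k$ is the right end of a component of $S_i$, since otherwise $x_1,\dots,x_k$ could all be increased slightly without increasing the waiting time. If $x_i=\max S_i$, then $x_1=x_i\ge z_i\ge z_1$, so $x_1=z_1$. Otherwise $x_1$ is the left end of a gap. In both cases $x_1\in C$, and $\max\{G(x_1),e_n\}\le x_n$. □

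**Lemma A.2.** *The values $G(x)$, $x\in C$, can be computed in $O(n+m)$ time plus the time to solve push problems of size $O(\nu^2)$ each and $O(m)$ in total.*

**Proof.** Customers without gaps have $g_i=\mathrm{id}$. Discard them and renumber the others $1,\dots,\nu$. We may assume $\nu\ge1$.

*Slabs.* Each customer has a sorted list of gap ends, in which a value occurs at most twice. Mark every $\nu$th entry of each list. Merge the at most $2m/\nu$ marked entries with a heap, in $O(m)$ time. As cut points, take the value of every $\nu$th entry of the merged list, without repetitions. Add one cut point below, and one above, all gap ends and $z_1$.

Consecutive cut points define $O(1+m/\nu^2)$ slabs $[\beta,\beta')$. A slab has fewer than $\nu$ marked entries in its interior and at most $2\nu$ at $\beta$. A list with $k$ marked entries in a slab has at most $(k+1)\nu$ entries there. Hence a slab contains at most $4\nu^2$ gap ends. Merging each list with the cut points distributes the gaps and candidates among the slabs in $O(m+\nu(1+m/\nu^2))=O(m)$ time.

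*One push problem per slab.* Put $G_i=g_\nu\circ\dots\circ g_i$. We treat the slabs from right to left. On reaching $[\beta,\beta')$ we know all values $G_i(\beta')$; at the last cut point they equal $\beta'$.

The start points are the candidates in the slab and the points $\beta-1,\dots,\beta-\nu$. For $i=1,\dots,\nu$ in turn, we list the following pushes.

- First comes the auxiliary push $(\beta-i-1,\beta)$.
- Then come the gaps $(l,r)$ of customer $i$ that meet the slab. We replace $l$ by $\beta-1$ if $l<\beta$, and $r$ by $\beta'+\nu-i$ if $r\ge\beta'$.

The start point $\beta-i$ stays fixed until the $i$th auxiliary push sends it to $\beta$. Auxiliary pushes do not move points $y\ge\beta$. On a point $y$ of the slab, the pushes of customer $i$ act as $g_i$ if $g_i(y)<\beta'$. Otherwise they send $y$ to $\beta'+\nu-i$, where it stays, because no later push has a larger right end. In that case $g_i(y)=g_i(\beta')$, so the true final position is the known value $G_i(\beta')$.

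The solution of this push problem thus gives $G(x)$ for the candidates in the slab, and all values $G_i(\beta)$. Its size is $O(\nu)$ plus a constant times the number of gap ends in the slab. These sizes sum to $O(m)$. □

A push problem of size $N$ is *ranked* if its start points and push ends are exactly $1,\dots,N$, each used once.

**Lemma A.3.** *A push problem of size $N$ reduces to a ranked one by sorting $N$ keys and $O(N)$ further work.*

**Proof.** Sort all start points and push ends, placing left ends last among equal values, and replace them by their ranks. We show by induction that a moving point always sits at the rank of a start point or right end whose value $v$ is its true position. Consider a push $(l,r)$. If $l<v<r$, the point moves in both instances. If $v\le l$ or $v>r$, it moves in neither. If $v=r$, its value is $r$ whether or not it moves. □

### A.2. Definitions and properties

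Fix a ranked instance of size $N$. We may assume that $N$ exceeds a suitable constant. The numbers $1,\dots,N$ are called *coordinates*, and the pushes and start points are called *objects*. The *date* $\tau(x)$ of a coordinate is $t$ if $x$ is an end of push $t$, and $0$ if $x$ is a start point. Push $t$ *covers* $x$ if $l_t<x<r_t$. *Stage* $t\in\{0,\dots,q\}$ is the moment after the first $t$ pushes.

Let $\lambda=2^L$ be the least power of two with $\lambda\ge\log_2(N+2)$, and let $J=\lceil\sqrt L\rceil\ge2$. Define
$$h_j=2^{\max\{L-jJ,\,0\}},\quad d_j=2^{h_j}\quad(0\le j\le J),\qquad p_j=\frac1{\lambda d_j}\quad(1\le j\le J).$$
Then $d_0\ge N+2$ and $p_J=1/(2\lambda)$. For $j\ge1$ we also have
$$h_{j-1}\le2^Jh_j,\qquad d_j\le2^{\lambda/4}\le\sqrt{N+2}. \tag{5}$$

Each object independently draws a uniform number in $[0,1)$, and belongs to the sample $R_j$ if this number is below $p_j$. Only $O(\lambda)$ random bits per object are needed. With $R_0=\emptyset$, we have $R_0\subseteq R_1\subseteq\dots\subseteq R_J$. We write $t\in R_j$ if push $t$ belongs to $R_j$.

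**Definition A.4** (*fences and walls*). A coordinate $x$ is *$j$-visible at stage $t$* if it is covered by no push $t'\in R_j$ with
$$\min\{t,\tau(x)\}<t'\le\max\{t,\tau(x)\}. \tag{6}$$

- The set $M_j(t)$ of *fences* consists of $0$, $N+1$ and the coordinates of objects in $R_J$ that are $j$-visible at stage $t$.
- The set $W_j(t)$ of *walls* consists of $0$, $N+1$ and the coordinates of objects in $R_j$ that are $j$-visible at stage $t$.

A *strip* of level $j$ is an interval $[u,v)$ between consecutive fences. A *cell* of level $j$ is such an interval between consecutive walls.

The stages at which $x$ is $j$-visible form an interval containing $\tau(x)$. Since the samples are nested,
$$W_j(t)\subseteq M_j(t),\qquad M_j(t)\subseteq M_{j-1}(t)\ \ (j\ge1),\qquad W_J(t)=M_J(t). \tag{7}$$

The ranges (6) for stages $t-1$ and $t$ differ exactly by the index $t$. Hence level $j$ does not change at a push $t\notin R_j$. If $t\in R_j$, then $l_t$ and $r_t$ are walls at both stages, nothing changes outside $(l_t,r_t)$, and no coordinate inside $(l_t,r_t)$ is $j$-visible at both stages.

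We say that a push $t\in R_j$ *destroys* the cells and strips of level $j$ inside $[l_t,r_t)$ and *creates* new ones there, even if an interval is repeated. Each cell thus has a *lifetime* $[t_0,t_1]$ of stages, and its strips have the same lifetime.

**Lemma A.5.** *For each level $j$ the following hold.*

1. *At most $1+3|R_J|$ strips ever exist.*
2. *Let $[u,v)$ be a cell or strip with lifetime $[t_0,t_1]$. Let $u<x<v$ and $t\in[t_0,t_1]$. Then $x$ is $j$-visible at stage $t$ if and only if $\tau(x)\in[t_0,t_1]$.*
3. *All cells and strips, with the sorted lists of those created and destroyed at each stage, can be computed in $O(N+\lambda|R_J|)$ time. This is $O(N)$ in expectation.*

**Proof.** (1) When a strip is created, its left end is $0$ (at stage 0), or the left end of the creating push, or a fence that is visible for the first time.

(2) No push of $R_j$ with index in $(t_0,t_1]$ covers $x$, since it would destroy $[u,v)$. This gives visibility if $\tau(x)\in[t_0,t_1]$. If $\tau(x)<t_0$, the creating push $t_0$ covers $x$ and satisfies (6). If $\tau(x)>t_1$, the destroying push $t_1+1$ does.

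(3) Sweep $t=q,\dots,1$ with a balanced search tree. If $t\in R_J$, insert $l_t$ and $r_t$. If $t\in R_j$, also delete all entries in $(l_t,r_t)$ and record $t$ as their first visible stage. The remaining entries and the start points in $R_J$ have first visible stage 0.

A forward sweep now maintains $M_j(t)$ in a search tree. At $t\in R_j$ it removes the fences in $(l_t,r_t)$ and inserts those with first visible stage $t$. Each sweep performs $O(1+|R_J|)$ tree operations. Finally, $\mathbb E|R_J|\le N/(2\lambda)$. □

Each strip records its cell and its index within that cell, and each cell records its sorted list of strips. We can then *replay* a level through all stages in $O(N)$ time. During a replay, arrays give the current strips that start and end at each fence, and the current cells that start and end at each wall.

Let $X_j$ be the number of pairs $(t,x)$ such that push $t$ covers $x$ and $x\in W_j(t-1)\cup W_j(t)$. Note that $X_0=0$. The next lemma is a sampling argument in the style of Clarkson and Shor [5].

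**Lemma A.6.** *We have $\mathbb EX_j\le2N$ for every $j$. Moreover, the following event $\mathcal E$ has probability at least $1-(N+2)^{-2}$: on every level $j$ and at every stage,*

- *each strip contains at most $28\lambda^2+1$ coordinates that are $j$-visible, and*
- *each cell has at most $14\lambda^2d_j+1$ strips.*

**Proof.** Fix $j\ge1$ and a coordinate $x$. Its object lies in $R_j$ with probability $p_j$, independently of the pushes that cover $x$. List the covering pushes with index above $\tau(x)$ in increasing order. Only those up to and including the first member of $R_j$ can form a counted pair with $x$. Their expected number is at most $1/p_j$. The same holds for the indices below $\tau(x)$, taken in decreasing order. So $x$ contributes at most $p_j\cdot2/p_j=2$ in expectation.

Call a set $\{x:u<x<v,\ t_0\le\tau(x)\le t_1\}$ a *box*. There are at most $(N+2)^4$ boxes. For $j\ge1$, a box with at least $14\lambda/p_j$ coordinates involves at least $7\lambda/p_j$ objects. The probability that none of them lies in $R_j$ is at most $\exp(-7\lambda)\le(N+2)^{-7}$. By a union bound, with probability at least $1-(N+2)^{-2}$ this happens for no such box and no $j$.

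By Lemma A.5(2), the $j$-visible coordinates in the interior of a cell or strip form a box. For a strip, this box involves no object of $R_J$, so it has fewer than $14\lambda/p_J=28\lambda^2$ coordinates. For a cell of level $j\ge1$, it involves no object of $R_j$, so it has fewer than $14\lambda^2d_j$ coordinates, and these include all interior fences. The single cell of level 0 has at most $N+1\le d_0$ strips. □

### A.3. Locating the pushes

We need two trie structures. Both use known ideas; see [11] and [12, Section 5].

**Lemma A.7.** *A set $A\subseteq\{0,\dots,U-1\}$ can be maintained in either of the following ways, after $O(U)$ initialization.*

1. *Updates take $O(\log U)$ time. Given $l<r$, we find some element of $A\cap[l,r]$, or report that there is none, in $O(1)$ time.*
2. *Let $d=2^h\ge2$ and $D=\max\{1,\lceil(\log_2U)/h\rceil\}$. Updates take $O(dD)$ time. If $A\ne\emptyset$, then given $i$ we find one of $\max\{a\in A:a\le i\}$ and $\min\{a\in A:a>i\}$ in $O(\log D)$ time.*

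**Proof.** Store a trie over the whole universe in arrays. Each node keeps the least and greatest element of $A$ below it.

(1) Use a binary trie. The lowest common ancestor of $l$ and $r$ is given by the highest bit of their exclusive or, which we read from a table of size $O(U)$. The set $A\cap[l,r]$ is nonempty exactly when it contains the maximum of the left child or the minimum of the right child.

(2) Use a trie of degree $d$ and height $D$. Each node also keeps the greatest element below its left siblings and the least element below its right siblings. An update recomputes $O(d)$ values at each depth. If $i\in A$, return $i$. Otherwise, find the highest empty node on the path to $i$ by binary search. Its parent is nonempty, so one of its two sibling values exists, and that value is a valid answer. □

Push $t$ is *long on level $j$* if $[l_t,r_t]$ contains a fence of $M_j(t-1)$, and *short* otherwise. By (7), a push that is short on one level is short on all later levels. Let $\delta(t)$ be the first level on which push $t$ is short, or $J$ if there is none.

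Let $\sigma_j(t)$ be the strip of level $j$ that contains $r_t$ at stage $t-1$. The push is short on level $j$ exactly when the left end of $\sigma_j(t)$ is less than $l_t$.

**Lemma A.8.** *All values $\delta(t)$, and all strips $\sigma_j(t)$ with $j\le\delta(t)$, can be computed in $O(JN)$ expected time.*

**Proof.** Level 0 never changes, so one scan finds all $\sigma_0(t)$. We then treat $j=1,\dots,J$ in turn. Call a push *active* if it is long on level $j-1$. For such a push $\sigma_{j-1}(t)$ is known, and we must find $\sigma_j(t)$.

*Structures.* We replay levels $j-1$ and $j$ together and maintain three things.

- **(A)** The fences of level $j$, in the structure of Lemma A.7(1).
- **(B)** For each current cell $\Delta$ of level $j-1$, the walls of level $j$ that lie in $\Delta$. By (7), each is the left end of a strip of $\Delta$. We store the indices of these strips in the structure of Lemma A.7(2), with $d=d_j$.
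- **(C)** For each such $\Delta$, a pointer to the cell of level $j$ that contains the left end of $\Delta$.

*Maintenance.* Changes occur only at pushes $t\in R_j$, and only within $[l_t,r_t)$.

Structure (A) receives $O(1+|R_J|)$ updates of cost $O(\lambda)$ each. This is $O(N)$ in expectation.

Initializing the structures (B) costs $O(N)$ in total, by Lemma A.5(1). At $t\in R_j\setminus R_{j-1}$ we delete the old walls in $(l_t,r_t)$ and insert the new ones. At $t\in R_{j-1}$ we discard the structures of the destroyed cells and insert the walls in $[l_t,r_t)$ into those of the new cells. Each wall appears once and disappears at most once, and each push of $R_{j-1}$ causes one additional insertion, that of $l_t$. So there are $O(1+|R_j|)$ updates. By (5), their expected cost is
$$O\big((1+p_jN)\,d_j\lambda\big)=O(N).$$

The pointers (C) are initialized by a scan. At $t\in R_j$ we must set them for the cells $\Delta$ whose left end lies in $[l_t,r_t)$ at stage $t$. Since $l_t$ is a fence of level $j-1$, we can list these cells by walking right from $l_t$. We then merge this list with the new cells of level $j$. The total cost is $O(N+X_{j-1})$.

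*Finding the cell.* For an active push $t$, we first find the cell of level $j$ that contains $r_t$ at stage $t-1$. Query (A) with $[l_t,r_t]$.

If a fence is returned, start at its cell and walk right until $r_t$ is reached. All walls passed lie in $(l_t,r_t]$. These walks cost $O(N+X_j)$ in total.

If no fence is returned, the push is short on level $j$. Let $\Delta$ be the cell of $\sigma_{j-1}(t)$. If $\Delta$ contains no wall of level $j$, it lies within one cell of level $j$, which (C) provides. Otherwise query (B) with the index of $\sigma_{j-1}(t)$. The answer is either the last wall of level $j$ that is at most $r_t$, or the first one greater than $r_t$. In both cases it is an end of the required cell.

On $\mathcal E$, the cell $\Delta$ has $O(\lambda^2d_{j-1})$ strips. By (5) and $L\le J^2$, its trie has height
$$D=O\!\left(1+\frac{h_{j-1}+L}{h_j}\right)=O(2^J+J^2).$$
The query therefore costs $O(J)$. Outside $\mathcal E$ it costs $O(\lambda)$.

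*Finding the strip.* Bucket sort the active pushes by cell and, within each cell, by $r_t$. Merge each group with the strips of its cell. This gives all required $\sigma_j(t)$ in $O(N)$ time.

*Total.* By Lemma A.6, each level costs $O(N)$ in expectation, apart from the queries to (B). A push that queries (B) is short on that level and is never active again. Hence there are at most $N$ such queries over all levels together. Their expected cost is $O(JN)+O(\lambda N)\Pr[\text{not }\mathcal E]=O(JN)$. □

### A.4. Moving the points

Let $P_t$ be the set of positions occupied at stage $t$. Every $x\in P_t$ has $\tau(x)\le t$ and is covered by no push with index in $(\tau(x),t]$. Hence it is $j$-visible at stage $t$ for every $j$. Since the instance is ranked, no left end is ever occupied, and $r_t\notin P_{t-1}$.

We replay all levels together and give each current strip a dictionary of type (T2). We maintain the following invariant: at stage $t$, the dictionary of each strip holds exactly the points of $P_t$ in that strip, and each point has pointers to its $J+1$ strips.

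**Algorithm 2.** Ranked push problem.

1. Draw the samples, build the levels, and apply Lemma A.8.
2. Establish the invariant at stage 0, with one scan per level.
3. For $t=1,\dots,q$:
   - (a) On level $\delta(t)$, walk left from $\sigma_{\delta(t)}(t)$ to the strip containing $l_t$. Collect $Q=P_{t-1}\cap(l_t,r_t)$ by predecessor searches in the strips visited.
   - (b) If $Q\ne\emptyset$, choose $y\in Q$. For every $j>\delta(t)$, take the strip of $y$ on level $j$ as $\sigma_j(t)$.
   - (c) If $Q\ne\emptyset$, delete each $x\in Q$ from all levels and set $\operatorname{next}(x)=r_t$. Then insert $r_t$ into $\sigma_0(t),\dots,\sigma_J(t)$.
   - (d) Advance all levels to stage $t$. New strips receive empty dictionaries.
4. For $x=N,\dots,1$, set $\operatorname{final}(x)=\operatorname{final}(\operatorname{next}(x))$ if $\operatorname{next}(x)$ is defined, and $\operatorname{final}(x)=x$ otherwise.

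**Lemma A.9.** *Algorithm 2 solves the ranked push problem for every choice of the samples. Its expected running time is $O(N\sqrt{\log\log N})$.*

**Proof.** By the invariant, step (a) finds $Q$ correctly. If $j>\delta(t)$, then $\delta(t)<J$, so the push is short on level $\delta(t)$ and hence on level $j$. Thus $[l_t,r_t]$ lies in one strip of level $j$, which contains both $y$ and $r_t$. This justifies step (b).

After step (c) the stored set is $P_t$. The strips destroyed or created in step (d) lie in $[l_t,r_t)$, which contains no point of $P_t$. So the invariant is preserved. The pointers $\operatorname{next}(x)>x$ record every move, and step 4 follows them to their ends.

If push $t$ is short on level $\delta(t)$, step (a) visits one strip. Otherwise $\delta(t)=J$. On that level all fences are walls, so step (a) visits at most $2+|W_J(t-1)\cap(l_t,r_t)|$ strips. Each coordinate is inserted and deleted at most once per level. Steps 2–4 therefore use $O(JN+X_J)$ dictionary operations and other elementary steps.

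On $\mathcal E$, every dictionary has $O(\lambda^2)$ entries, because occupied coordinates are visible. As $\lambda=O(w)$, each operation takes constant time by (T2). Outside $\mathcal E$ there are $O(N^2)$ operations of cost $O(\lambda)$ each, which adds $O(\lambda)$ to the expectation. With Lemmas A.5, A.6 and A.8, the expected total is $O(JN)=O(N\sqrt{\log\log N})$. □

We can now state the result for Algorithm 1.

**Theorem A.10.** *Consider a route with $n$ customers and $n+m$ windows, where the windows of each customer are disjoint and given in order, and $\nu$ customers have more than one window. Algorithm 1 finds an optimal solution of (1)–(3), or correctly reports that none exists. It can be implemented to run in*

- *(a) $O(n+m\sqrt{\log\log\nu})$ expected time for integer data on the word RAM;*
- *(b) $O(n+m\log\log\nu)$ deterministic time for integer data on the word RAM;*
- *(c) $O(n+m\log\nu)$ deterministic time for real data, with unit-cost addition, subtraction and comparison.*

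**Proof.** Correctness follows from Lemma A.1, and steps 1, 2 and 4 take $O(n+m)$ time. By Lemma A.2, step 3 reduces to push problems whose sizes $N$ are $O(\nu^2)$ and sum to $O(m)$. We rank each of them by Lemma A.3.

For (a), randomized sorting (T1) and Lemma A.9 take $O(N\sqrt{\log\log N})$ expected time per problem.

For (b), sort deterministically by (T1) and keep $P_t$ in the structure (T3). Each coordinate is inserted and deleted at most once, so $O(N)$ operations produce all pointers $\operatorname{next}(x)$.

For (c), do the same with merge sort and a balanced search tree. Summing over the push problems gives the three bounds. □

**Remark A.11.** With one window per customer, $m=0$ and all three bounds are $O(n)$. Since the algorithm returns the minimum duration itself, it checks the daily limit of [16] and, by adding up the routes, also the limit on the whole horizon.

## Appendix B. Details on the lower bound

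Ben-Or [3] proved that a deterministic algebraic computation tree deciding membership in a set $Y\subseteq\mathbb R^m$ with $\kappa$ connected components has depth at least $c_1\log_2\kappa-c_2m$, for absolute constants $c_1,c_2>0$. We apply this to a covering question, in the spirit of the bound of Fredman and Weide [6] for the measure of a union of intervals.

**Theorem B.1.** *There is a constant $\nu_0$ with the following property. Let $\nu\ge\nu_0$, $k\ge1$ and $m=k\nu$. Consider routes with real data in which one customer has a single window and $\nu$ customers have $k+1$ windows each. Every deterministic algebraic computation tree that decides whether such a route meets a given duration limit has depth $\Omega(m\log\nu)$.*

**Proof.** Let all service times and the duration limit be zero. Call $y=(y_{ih})\in\mathbb R^{\nu\times k}$ *admissible* if, for every $i$,
$$-1<y_{i1},\qquad y_{ih}+1<y_{i,h+1}\ \ (h<k),\qquad y_{ik}+1<m.$$
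Customer $i\le\nu$ is available on $[-1,m]$ except for the gaps $(y_{ih},y_{ih}+1)$. Customer $\nu+1$ has the single window $[0,m-1]$.

A schedule of duration zero is a point at which all customers are available. So the route is infeasible exactly when the $m$ gaps cover $[0,m-1]$. Let $Y$ be the set of admissible $y$ for which this happens. A tree for route feasibility decides membership in $Y$ with $O(m)$ additional steps.

An open set containing $[0,m-1]$ has measure greater than $m-1$. Hence a cover needs $m$ distinct unit intervals, and every $y\in Y$ has pairwise distinct entries. The order of the entries is therefore constant on each connected component of $Y$.

Now put
$$\gamma_t=-\tfrac12+(t-1)\left(1-\tfrac1{2m}\right)\qquad(1\le t\le m).$$
The intervals $(\gamma_t,\gamma_t+1)$ cover $[0,m-1]$, their closures lie in $(-1,m)$, and $\gamma_{t+2}>\gamma_t+1$. Divide them into $k$ consecutive blocks of $\nu$ intervals. In each block, give the first interval to customer 1 and the others to customers $2,\dots,\nu$, one each, in any order.

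No customer receives two consecutive intervals, so every such assignment is a point of $Y$. Different assignments order the entries differently. Thus $Y$ has at least $((\nu-1)!)^k$ components, and the depth is at least
$$c_1k\log_2\big((\nu-1)!\big)-O(m).$$
This is $\Omega(m\log\nu)$ once $\nu$ is large enough. □

**Remark B.2.** For $k=1$ the bound is $\Omega(n\log n)$ with at most two windows per customer. For all the parameters in Theorem B.1, it shows that Theorem A.10(c) is optimal among deterministic algebraic computation trees, up to a constant factor.
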